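\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Spool}{S_{\rm pool}}
\newcommand{\Ssep}{S_{\rm sep}}
\newcommand{\indi}[1]{\mathbf{1}_{\{#1\}}}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\title{The value of pooling end-user energy storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Users who face the same fluctuating energy price can each operate a battery, or share one large battery. We bound what sharing can gain under an arbitrary nonnegative stochastic price process. Consider lossless batteries without rate limits that start full and hold the mean demand of $T$ time slots. Let the demands have a common stationary law and be independent of the price, with any dependence over time and between users. Let $\delta$ be half the mean absolute relative deviation of a user's consumption over $T$ slots. We prove that the largest share of the pooled savings that can be due to pooling lies between $\delta$ and $\delta+\sqrt{\delta/2}$. The upper bound is sharp as $\delta\to0$, including its constant. Moreover, the ratio of pooled to separate savings never exceeds $3/2$ times its value for many independent users under a two-level tariff. The proof compares any price process with a sum of deterministic sawtooth tariffs, and yields an explicit threshold policy. For demands that are independent over time we determine the worst case exactly. For such demands we also allow losses and charging limits, and obtain a bound of the right order when the users' batteries and mean demands are proportional.
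\end{abstract}

\section{Introduction}\label{sec:intro}

Under dynamic pricing, a household with a battery can buy energy when it is cheap and consume it when it is expensive. If the household cannot sell to the grid, the battery earns money only when its owner has demand. This suggests that neighbors should share a battery, so that energy which one of them does not need can serve another.

Van de Ven, Hegde, Massouli\'e and Salonidis~\cite{VHMS13} studied threshold policies for end-user storage and tested this suggestion on Ontario prices, with lossless batteries and no rate limits. Pooling brought almost nothing, even after the demands were shifted in time to make them negatively correlated. They attributed this to the price being common to all users. A common price is not enough, however, since users with rare large demands gain a great deal from sharing. The experiment therefore leaves a question open. Which demands make pooling unnecessary, and would the answer survive in a market with different prices?

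In this paper we answer the question for all price processes at once. We study the largest fraction $L$ of the pooled savings that users can forfeit by keeping separate batteries. Our main result concerns the battery type of that experiment, starting full and holding $T$ slots of mean demand, and any stationary demand that is independent of the price. If $\delta$ is the fraction forfeited under a two-level tariff with a peak of $T$ slots, then
\[
\delta\le L\le\min\Big\{\delta+\sqrt{\delta/2},\ \frac{1+2\delta}{3}\Big\}.
\]
The number $\delta$ depends only on the distribution of the consumption over $T$ slots. Thus one simple tariff decides whether pooling is negligible in every market. Real-time prices can still raise the value of pooling from $\delta$ to order $\sqrt\delta$, and we show that $\sqrt{\delta/2}$ is the exact first-order term of the worst case.

The main tool separates price uncertainty from demand uncertainty. The law of the price enters our policy through one integer per slot, which can be computed once and broadcast. Each user turns this integer into a battery threshold, using only its own demand. We also give a bound for daily demand patterns, an exact formula for demands that are independent over time, and a bound for such demands with losses and charging limits. Finally, we show that time shifts between deterministic periodic users, which are worthless when lossless batteries hold one period of demand, can be worth a factor approaching the number of users as soon as there is any loss.

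Risk pooling in inventories goes back to Eppen~\cite{Eppen79}. The sharing of storage is analyzed in~\cite{KWPV16,CBPKV17} for a fixed two-level tariff, where each day is a newsvendor problem. Our lower bound $\delta$ is that newsvendor calculation, and our upper bounds show how far it extends to other prices. In~\cite{DNK19} sharing yields very large gains for a different objective, the probability of loss of load. Pooling subject to household backup reserves is studied in~\cite{AZ26}. We are not aware of earlier bounds on the value of pooling that are uniform over price processes.

Several ingredients come from elsewhere. Treating each unit of demand as an optimal stopping problem is known in inventory theory~\cite{Golabi85,MT08,BM11}. What we add is a comparison for deadlines that are revised as demand is observed. The recursion in Theorem~\ref{thm:exact} is a divisible version of Alaei's magician~\cite{Alaei14}. For a stock that is sold once to independent unit requests, the best guarantee of that scheme was found in~\cite{WTB18,JMZ22}. Comparison with the mean-demand problem is also standard for reusable resources~\cite{LR10,ANN26}. Those guarantees concern independent arrivals and do not involve buying stock back at a random price. Theorems~\ref{thm:separation} and~\ref{thm:main} need no independence or mixing of the demand over time.

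Section~\ref{sec:model} describes the model and Section~\ref{sec:structure} presents the policy. Section~\ref{sec:bounds} contains the main bounds, and Section~\ref{sec:independent} treats independent demands. Section~\ref{sec:numerical} gives a numerical illustration, Section~\ref{sec:outlook} discusses extensions, and Section~\ref{sec:conclusions} concludes. Proofs are in the appendix.

\section{Model}\label{sec:model}

Time slots are numbered $t=1,2,\dots$. The filtration $(\F_t)$ represents public information, such as prices and weather. The price $P(t)\ge0$ is $\F_t$-measurable, and $\sum_t\E P(t)<\infty$. Discount factors are absorbed in $P(t)$, so this covers discounted costs as well as finite horizons. Nothing else is assumed about the price.

A user has a nonnegative, uniformly bounded demand $D(t)$. In slot $t$ it knows $\F_t$ and $D(1),\dots,D(t)$. We assume that demands carry no private information about the market: given $\F_t$, the demands of all users up to slot $t$ are independent of $\F_\infty$. We write $\mu(t)=\E[D(t)\mid\F_t]$.

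The battery has capacity $B>0$, round-trip efficiency $\eta\in(0,1]$ and charging limit $A\in(0,\infty]$. Energy is measured as delivered to the user. The battery starts full, and discharging is limited only by the stored energy and the demand. Let $H(t)$ be the energy missing from the battery after slot $t$, and $\Delta H(t)=H(t)-H(t-1)$. A \emph{schedule} is a process $H$, adapted to the user's information, with
\begin{equation}\label{eqn:feasible}
H(0)=0,\quad 0\le H(t)\le B,\quad -A\le\Delta H(t)\le D(t).
\end{equation}
Compared with having no battery, it saves
\[
R(H)=\E\sum_t P(t)\,r(\Delta H(t)),\qquad r(x)=\min\{x,x/\eta\}.
\]
Let $S(B,A,D)$ be the supremum of $R(H)$. Randomized schedules may be used freely, since averaging over the randomization preserves~\eqref{eqn:feasible} and $r$ is concave. The battery is \emph{ideal} if $\eta=1$ and $A=\infty$. We omit $A$ when it is infinite.

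Now take $n$ users with a common efficiency. With separate batteries they save $\Ssep=\sum_iS(B_i,A_i,D_i)$. A pool observes all their demands, serves their sum, and has capacity $\sum_iB_i$ and charging limit $\sum_iA_i$. Its optimal savings are $\Spool$. The following standard comparison removes the dependence between users from the problem.

\begin{lemma}\label{lem:pool}
We have
\[
\Ssep\le\Spool\le S\Big(\sum_iB_i,\sum_iA_i,\sum_i\mu_i\Big).
\]
If the batteries are equal and the demand processes are independent copies of $D$, independent of $\F_\infty$, then $\Spool/n\to S(B,A,\mu)$ as $n\to\infty$.
\end{lemma}

For a demand that is independent of $\F_\infty$ and not identically zero, we define the \emph{value of pooling} as
\begin{equation}\label{eqn:L}
L(B,D)=\sup\Big(1-\frac{S(B,D)}{S(B,\mu)}\Big).
\end{equation}
The supremum is over all public filtrations and prices with $S(B,\mu)>0$. By Lemma~\ref{lem:pool}, $L$ is the smallest number such that $\Ssep\ge(1-L)\Spool$ for every price process, every number of users of this type, and every dependence between them.

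\section{The structure of the policy}\label{sec:structure}

In this section and the next, batteries are ideal and demands are independent of $\F_\infty$. The mean demand is then deterministic, but may vary with the hour. We say that a battery has \emph{duration} $T\in\mathbb N$ if any $T$ consecutive slots have total mean demand $B$. Examples are $B=T\mu$ for a constant mean, and a battery that holds one day of a daily pattern.

Suppose that one unit of energy must be bought between slot $t$ and a deadline $d\ge t$. Its minimal conditional expected cost $C_t(d)$ is given by $C_d(d)=P(d)$ and
\begin{equation}\label{eqn:snell}
C_t(d)=\min\{P(t),\E[C_{t+1}(d)\mid\F_t]\},\qquad t<d.
\end{equation}
For $t<d$, let
\[
w(t,d)=\E[C_t(d-1)-C_t(d)]
\]
be the value, in slot $t$, of moving the deadline from $d-1$ to $d$. A \emph{sawtooth tariff} is a deterministic price that is nondecreasing up to some slot and zero afterwards. The next lemma shows that each $w(\cdot,d)$ is such a tariff.

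\begin{lemma}\label{lem:weights}
(i) For every $d$, $0\le w(1,d)\le\dots\le w(d-1,d)$.\\
(ii) An ideal battery of duration $T$ has
\begin{equation}\label{eqn:fluid}
S(B,\mu)=\sum_t\mu(t)\sum_{d=t+1}^{t+T}w(t,d).
\end{equation}
\end{lemma}

The right-hand side of~\eqref{eqn:fluid} is linear in $\mu$. By Lemma~\ref{lem:pool}, users whose ideal batteries have the same duration therefore satisfy
\begin{equation}\label{eqn:population}
\Ssep\ge\big(1-\max_iL(B_i,D_i)\big)\Spool,
\end{equation}
even if their sizes and daily patterns differ. In particular, deterministic users of this kind gain nothing from pooling, however their demands are shifted in time.

To handle random demand, the user prepares one plan for each deadline. A \emph{nested family of span $T$} consists of processes $H^d(t)$, $0\le t<d$, for $d\ge2$. Each satisfies~\eqref{eqn:feasible}, $H^d(t)$ depends only on $D(1),\dots,D(t)$, and
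\[
H^{d+1}(t)\le H^d(t),\qquad H^d(t)=0\ \text{ for }t<d-T.
\]
One may think of $H^d$ as the plan for a price that drops to zero in slot $d$. The actual price selects among the plans. Let $\nu(t)$ be the least $d\in\{t+1,\dots,t+T\}$ with $C_t(d)<P(t)$, and let $\nu(t)=t+T+1$ if there is none.

\begin{theorem}\label{thm:separation}
Let the battery be ideal and $D$ independent of $\F_\infty$. For every nested family of span $T$, the threshold policy
\begin{equation}\label{eqn:policy}
H(t)=\min\{H(t-1)+D(t),\,H^{\nu(t)}(t)\}
\end{equation}
is a schedule, and
\begin{equation}\label{eqn:separation}
R(H)\ge\sum_{d\ge2}\sum_{t=1}^{d-1}w(t,d)\,\E\Delta H^d(t).
\end{equation}
\end{theorem}

So a single battery under the random price earns at least the sum of what the plans earn under their sawtooth tariffs. In the proof, each unit taken from the battery receives a deadline for its replacement. High demand may bring the deadline forward, and the expected cost of doing so is bounded by the weights $w(t,d)$.

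By Lemma~\ref{lem:weights}(i), $w(\cdot,d)$ is a nonnegative combination of indicators of intervals that end in slot $d-1$. Comparing~\eqref{eqn:separation} with~\eqref{eqn:fluid} thus gives a criterion in which the price no longer appears.

\begin{corollary}\label{cor:suffix}
In the setting of Theorem~\ref{thm:separation}, let the battery have duration $T$. If
\[
\E[H^d(d-1)-H^d(t-1)]\ge g\sum_{s=t}^{d-1}\mu(s)
\]
whenever $\max\{1,d-T\}\le t<d$, then $L(B,D)\le1-g$.
\end{corollary}

\section{Bounds on the value of pooling}\label{sec:bounds}

We can now state the main result. We write $x^+=\max\{x,0\}$.

\begin{theorem}\label{thm:main}
Let $D$ be stationary with mean $\mu>0$ and independent of $\F_\infty$. Let the battery be ideal with $B=T\mu$, $T\in\mathbb N$. Put $X_j=\sum_{t=1}^j(D(t)-\mu)$ and
\[
\delta=\frac{\E X_T^+}{B},\qquad\delta^*=\frac{\E\max_{0\le j\le T}X_j}{B}.
\]
Then
\begin{equation}\label{eqn:main}
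\delta\le L(B,D)\le\min\Big\{\delta^*,\ \delta+\sqrt{\frac\delta2},\ \frac{1+2\delta}3\Big\}.
\end{equation}
\end{theorem}

The lower bound is the fraction forfeited under the two-level tariff that equals one for $T$ slots and zero afterwards. The first upper bound says that passing to an arbitrary price at most replaces the final excess of the cumulative demand by its maximal excess. The other two need only the final excess. The last can be written as
\begin{equation}\label{eqn:ratio}
\frac1{1-L}\le\frac32\cdot\frac1{1-\delta},
\end{equation}
so it determines the worst ratio $\Spool/\Ssep$ within a factor $3/2$, even when that ratio is large. The policy behind~\eqref{eqn:ratio} uses nothing about the law of the demand except its mean.

The square root in~\eqref{eqn:main} is unavoidable.

\begin{proposition}\label{pro:sharp}
In the setting of Theorem~\ref{thm:main}:\\
(i) there is a sequence of demands and batteries with $\delta\to0$ and $L/\sqrt{\delta/2}\to1$;\\
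(ii) the constant $3/2$ in~\eqref{eqn:ratio} cannot be replaced by a number below $2(1-1/e)\approx1.26$.
\end{proposition}

A weaker bound holds without stationarity. It covers daily patterns with arbitrary dependence over time, and by~\eqref{eqn:population} it applies to users whose patterns are shifted against each other.

\begin{proposition}\label{pro:periodic}
Let $D$ be independent of $\F_\infty$, and let the battery be ideal with duration $T$. Let $W(t)$ be the demand in slots $\max\{1,t-T+1\},\dots,t$, and put
\begin{align*}
\delta&=\sup_{t\ge T}\frac{\E(W(t)-B)^+}{B},\\
\hat\delta&=\sup_{t:\,\mu(t)>0}\frac{\E[D(t)(W(t)-B)^+]}{B\mu(t)}.
\end{align*}
Then $\delta\le L(B,D)\le(2\hat\delta)^{1/2}$. In particular, $L\le\sqrt{2\beta\delta}$ if $D(t)\le\beta\mu(t)$ for all $t$.
\end{proposition}

The next example shows that~\eqref{eqn:population} depends on the batteries being lossless.

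\begin{example}\label{exa:loss}
Let user $i\in\{1,\dots,n\}$ demand $n$ units in the slots $t\equiv i\pmod n$ and nothing otherwise, and let $B_i=n$ and $A_i=\infty$. If $\eta=1$, then $\Spool=\Ssep$ for every price process, by~\eqref{eqn:population}. For every $\eta<1$ there are deterministic prices under which $\Spool/\Ssep$ exceeds any given number below $n$.
\end{example}

\section{Independent demands}\label{sec:independent}

The computations in~\cite{VHMS13} treat demand as independent from hour to hour, with a law that depends on the hour. For such demands we can determine $L$ exactly, for any capacity.

A \emph{window} is a finite sequence of the form
\[
(u_1,\dots,u_N)=(0,\dots,0,u_s,\mu(s+1),\dots,\mu(N))
\]
with $0\le u_s\le\mu(s)$ and $\sum_tu_t\le B$. Given a window and $g\in[0,1]$, let $Z_0=0$ and
\begin{equation}\label{eqn:caps}
Z_t=\min\{Z_{t-1}+D(t),\,c_t\},
\end{equation}
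where $c_t\ge0$ is the least number for which $\E Z_t=g(u_1+\dots+u_t)$. We call $g$ \emph{sustainable} if $c_N\le B$ for every window.

\begin{theorem}\label{thm:exact}
Let the battery be ideal, and let the $D(t)$ be independent of each other and of $\F_\infty$. Then $1-L(B,D)$ is the largest sustainable $g$. The supremum in~\eqref{eqn:L} is unchanged if it is restricted to sawtooth tariffs.
\end{theorem}

For i.i.d.\ demands only one window matters, and the efficiency plays no role.

\begin{corollary}\label{cor:iid}
Let the $D(t)$ be i.i.d.\ with mean $\mu>0$ and variance $\sigma^2$, and independent of $\F_\infty$. Let $B=T\mu$ with $T\in\mathbb N$, and $A=\infty$. Then $L(B,D)$ is the same for all $\eta\in(0,1]$, and
\[
L(B,D)\le\frac{\sigma}{\mu\sqrt{2T}}.
\]
\end{corollary}

For a fixed law with $\sigma>0$, the central limit theorem gives $\delta\sim\sigma/(\mu\sqrt{2\pi T})$. The bound is therefore asymptotically within a factor $\sqrt\pi$ of $L$.

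Our last theorem allows a charging limit, and lets the law of the demand depend on the price and the weather.

\begin{theorem}\label{thm:general}
Let $\eta$ and $A$ be arbitrary. Suppose that the $D(t)$ are conditionally independent given $\F_\infty$, and that $\Var(D(t)\mid\F_t)\le\kappa B\mu(t)$ for all $t$. Then
\[
S(B,A,\mu)\le\big(\sqrt\kappa+\sqrt{1+\kappa}\big)^2S(B,A,D).
\]
Consequently, $\Spool\le(\sqrt\kappa+\sqrt{1+\kappa})^2\Ssep$ for any group of such users whose triples $(B_i,A_i,\mu_i)$ are constant multiples of each other.
\end{theorem}

The factor is $1+O(\sqrt\kappa+\kappa)$, and both terms are needed. For small $\kappa$ this follows from the i.i.d.\ case, where $\kappa=\sigma^2/(T\mu^2)$ and $\delta\sim\sqrt{\kappa/(2\pi)}$. For $\kappa\ge1$, take a single slot whose demand is $\kappa B$ with probability $1/\kappa$ and zero otherwise. The ratio is then $\kappa$.

\section{Numerical illustration}\label{sec:numerical}

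Let the hourly demands be i.i.d., independent of the price, and equal to $0.25\mu$ or $1.75\mu$ with equal probability. Then $\sigma=0.75\mu$, and $\delta=\frac38\binom{T}{T/2}2^{-T}$ for even $T$. Table~\ref{tab:bounds} lists the resulting bounds. Although the demand varies by a factor of seven, users with one-day batteries and no charging limit keep at least 89\% of the pooled savings. This holds for every price process, efficiency and pool size.

\begin{table}[h]
\centering
\caption{Largest share of the pooled savings that is due to pooling.}
\label{tab:bounds}
\begin{tabular}{cccc}
\hline
$T$ & Lower bound & Upper bound & Upper bound\\
(hours) & ($A=\infty$) & ($A=\infty$) & (any $A$)\\
\hline
6 & 0.117 & 0.217 & 0.453\\
24 & 0.060 & 0.109 & 0.263\\
96 & 0.030 & 0.055 & 0.142\\
\hline
\end{tabular}
\end{table}

\section{Extensions \& Outlook}\label{sec:outlook}

\subsection{Other capacities and initial levels}

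Suppose that each battery is $y\ge1$ times as large as one of duration $T$. Dividing a schedule by $y$ shows that $S(yB,\mu)\le yS(B,\mu)$. Hence~\eqref{eqn:population} holds with an extra factor $1/y$, with $L$ evaluated at the smaller capacities. If prices are bounded, the initial charge changes the savings by at most a constant. Our upper bounds on pooling thus carry over to the optimal savings per slot in the limit of a long horizon, from any initial level.

\subsection{Open questions}

The best constant in~\eqref{eqn:ratio} lies between $2(1-1/e)$ and $3/2$, and we have not determined it. We also have no counterpart of Theorem~\ref{thm:main} for lossy batteries with dependent demand. Such a battery can sit idle while the price moves, so it may serve a scattered set of slots between two charges. Example~\ref{exa:loss} suggests that the demand over intervals is then no longer the right statistic.

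\section{Conclusions}\label{sec:conclusions}

For ideal batteries and stationary demand that is independent of the price, the value of pooling is controlled by the fluctuation of a user's consumption over the duration of its battery. If that fluctuation is small, no price process and no dependence between users can make a shared battery much better than separate ones. The guarantee is achieved by a threshold policy that requires no communication between users. This identifies conditions under which the observation of~\cite{VHMS13} holds in every market, and our examples show how it can fail for irregular demand or lossy batteries.

\appendix

\subsection{Proof of Lemma~\ref{lem:pool}}
\begin{IEEEproof}
The sum of the separate schedules is a schedule for the pool. Since $r$ is concave and positively homogeneous, it is superadditive, and the first inequality follows.

Given a pooled schedule $H$, let $h(t)=\E[H(t)\mid\F_\infty]$. By our assumption on the demands, $h(t)$ is $\F_t$-measurable. It satisfies~\eqref{eqn:feasible} with demand $\sum_i\mu_i$, and $R(h)\ge R(H)$ by Jensen's inequality.

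For the limit, let $h$ be a schedule for $\mu$ and $\hat D=n^{-1}\sum_iD_i$. Set $H(0)=0$ and
\[
H(t)=\big(H(t-1)+\min\{\Delta h(t),\hat D(t)\}\big)^+.
\]
Then $H\le h$, so $nH$ is a pooled schedule. Moreover $r(\Delta H(t))\ge r(\Delta h(t))-(\mu(t)-\hat D(t))^+$. The last term is independent of the price, and its mean tends to zero uniformly in $t$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:weights}}
\begin{IEEEproof}
A later deadline allows more stopping times, so $C_t(d)$ is nonincreasing in $d$ and $w\ge0$. For $t<d-1$, \eqref{eqn:snell} gives
\[
C_t(d-1)-C_t(d)\le\E[C_{t+1}(d-1)-C_{t+1}(d)\mid\F_t],
\]
which proves (i).

For (ii), let $h$ be a schedule for $\mu$ and $M(t)=\sum_{s\le t}\mu(s)$. The cumulative purchase $Y=M-h$ is nondecreasing, and $Y(t)\le M(t)\le Y(t+T)$. For $y\in(M(t-1),M(t)]$, the first slot $\tau$ with $Y(\tau)\ge y$ is thus a stopping time in $[t,t+T]$. Hence
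\[
\E[P(t)-P(\tau)]\le\E[P(t)-C_t(t+T)]=\sum_{d=t+1}^{t+T}w(t,d).
\]
Integrating over $y$ bounds $R(h)$ by the right-hand side of~\eqref{eqn:fluid}. The reverse inequality is Theorem~\ref{thm:separation}, whose proof does not use (ii), applied to $H^d(t)=\sum_{s=\max\{1,d-T\}}^t\mu(s)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:separation}}
\begin{IEEEproof}
The policy is adapted and satisfies~\eqref{eqn:feasible}. Condition on the entire demand sequence, which does not change the law of the public information. Let $M(t)=\sum_{s\le t}D(s)$ and $Y=M-H$, so that
\[
Y(t)=\max\{Y(t-1),\,M(t)-H^{\nu(t)}(t)\}.
\]
Fix a unit of demand $y\in(M(s-1),M(s)]$. It is bought in the first slot $\tau$ with $Y(\tau)\ge y$, and $\tau\ge s$. For $0\le t<d$ define
\[
I_t^d=\indi{M(t)-H^d(t)<y\le M(t)}.
\]
These indicators are now deterministic. They vanish for $t<s$ and for $d>t+T$, and they are nonincreasing in $d$. Since $M-H^d$ is nondecreasing, $I_t^d\le I_{t-1}^d$ for $s<t<d$.

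For $t\ge s$ let $d_t=t+\sum_{d>t}I_t^d$ be the current deadline of the unit, so that $I_t^d=\indi{d\le d_t}$. For $t>s$ let
\[
d_t'=\max\{d_{t-1},t\}=t+\sum_{d>t}I_{t-1}^d\ge d_t.
\]
The slot $\tau$ is the first $t\ge s$ with $\nu(t)>d_t$. As $d_t\le t+T$ and $C_t(\cdot)$ is nonincreasing, this is the first $t\ge s$ with $C_t(d_t)=P(t)$. Also $d_{s+T}=s+T$, so $\tau\le s+T$.

Let $t>s$. On the event $\{\tau\ge t\}\in\F_{t-1}$ we have $C_{t-1}(d_{t-1})<P(t-1)$. Therefore $d_{t-1}=d_t'$ on this event, and
\[
C_{t-1}(d_{t-1})=\E[C_t(d_t')\mid\F_{t-1}].
\]
Since $P(\tau)=C_\tau(d_\tau)$, telescoping gives
\begin{align*}
\E P(\tau)={}&\E C_s(d_s)\\
&+\sum_{t>s}\E\big[\indi{\tau\ge t}\big(C_t(d_t)-C_t(d_t')\big)\big].
\end{align*}
The differences are nonnegative, so dropping the indicators gives an upper bound. By the definition of $w$,
\begin{align*}
\E[C_t(d_t)-C_t(d_t')]&=\sum_{d>t}w(t,d)(I_{t-1}^d-I_t^d),\\
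\E[P(s)-C_s(d_s)]&=\sum_{d>s}w(s,d)I_s^d.
\end{align*}
As $I_t^d=0$ for $t<s$, we obtain
\[
\E[P(s)-P(\tau)]\ge\sum_{t\ge1}\sum_{d>t}w(t,d)(I_t^d-I_{t-1}^d).
\]
Now integrate over $y$. The left-hand side becomes $\E\sum_tP(t)(D(t)-\Delta Y(t))=\E\sum_tP(t)\Delta H(t)$. On the right, $\int I_t^d\,{\rm d}y=H^d(t)$. The interchange is justified because $\sum_dw(t,d)\le\E P(t)$ and $H^d\le B$. Averaging over the demand yields~\eqref{eqn:separation}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{IEEEproof}
If $P(t)=\indi{t\le T}$, then $R(H)=\E H(T)$. Hence $S(B,\mu)=B$ and $S(B,D)=\E\min\{B,B+X_T\}=(1-\delta)B$, since $\E X_T=0$. This is the lower bound.

\emph{A class of plans.} Take any caps $0\le c_1\le\dots\le c_T\le B$, and define $Z_0=0$ and $Z_1,\dots,Z_T$ by~\eqref{eqn:caps}. With $c_j=0$ for $j\le0$, let $H^d(0)=0$ and
\[
H^d(t)=\min\{H^d(t-1)+D(t),\,c_j\},\quad j=t-d+T+1.
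\]
This family is nested because the caps are nondecreasing. For $d>T$, stationarity gives $\E\Delta H^d(t)=\E[Z_j-Z_{j-1}]$ when $j\ge1$. For $d\le T$ the same holds with ``$\ge$''. Indeed, extend $D$ to a stationary sequence on $\mathbb Z$, and start the recursion from zero at time $d-T-1$ instead. This can only raise $H^d(t-1)$, and so can only lower the increment $\min\{D(t),c_j-H^d(t-1)\}$.

Averages of nested families are nested. By Corollary~\ref{cor:suffix}, we thus have $L\le1-g$ as soon as some random caps, independent of $D$, satisfy
\begin{equation}\label{eqn:target}
\E[Z_T-Z_{T-k}]\ge gk\mu,\qquad k=1,\dots,T.
\end{equation}

\emph{The first bound.} Take $c_j=j\mu$. Then $Z_j=j\mu+X_j-X_j^*$, where $X_j^*=\max_{0\le i\le j}X_i$. We have
\[
X_j^*-X_{j-1}^*=\Big(\min_{0\le i<j}(X_j-X_i)\Big)^+.
\]
As in~\cite{Loynes62}, the mean of this increment is nonincreasing in $j$: drop the term $i=0$ and use stationarity. Hence $\E[X_T^*-X_{T-k}^*]\le(k/T)\E X_T^*=k\mu\delta^*$, and~\eqref{eqn:target} holds with $g=1-\delta^*$.

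\emph{A random start.} For $x\in\{0,\dots,T\}$ take $c_j=B\indi{j>T-x}$. Then
\[
\E[Z_T-Z_{T-k}]=f(x)-f((x-k)^+),
\]
where $f(j)=\E\min\{B,\sum_{t\le j}D(t)\}$. The increments
\[
f(j)-f(j-1)=\E\min\Big\{D(j),\Big(B-\sum_{t<j}D(t)\Big)^+\Big\}
\]
lie in $[0,\mu]$. They are nonincreasing, as one sees by dropping $D(1)$ from the sum and using stationarity. So there is a random variable $\zeta\in\{0,1/T,\dots,1\}$ with $\mu\Prob(T\zeta\ge j)=f(j)-f(j-1)$ for $1\le j\le T$. It satisfies
\[
f(j)=B\,\E\min\{\zeta,j/T\},\qquad\E\zeta=1-\delta.
\]
Let $U\in[0,1]$ be an independent random variable, and let $x$ be the unbiased random rounding of $TU$ to a neighboring integer. The function $x\mapsto\min\{T\zeta,x\}-\min\{T\zeta,(x-k)^+\}$ is linear between consecutive integers, so the rounding does not affect its mean. Put $a=k/T$ and $\phi(u)=\E\min\{U,u\}$. Using
\[
\min\{\zeta,(U-a)^+\}=\min\{U,a+\zeta\}-\min\{U,a\},
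\]
we get $\E[Z_T-Z_{T-k}]=B\Psi(a)$, where
\[
\Psi(a)=\E[\phi(a)+\phi(\zeta)-\phi(a+\zeta)].
\]
Thus~\eqref{eqn:target} holds if $\Psi(a)\ge ga$ on $[0,1]$.

\emph{The third bound.} Let $U$ have density $2/3$ on $[0,1]$ and an atom $1/3$ at $1$. Then $\phi(u)=u-u^2/3$ on $[0,1]$, and $\phi(u)=2/3\le u-u^2/3$ on $[1,2]$. Hence $\Psi(a)\ge\frac23a\,\E\zeta$, and we may take $g=\frac23(1-\delta)$.

\emph{The second bound.} If $\delta>1/6$, then $(1-\delta)/3<5/18<\sqrt{\delta/2}$, and the claim follows from the third bound. If $\delta=0$, take $U=1$, which gives $\Psi(a)=a$.

Otherwise let $v=\sqrt{2\delta}$, and note that $v^2\le1/3<1-v$. Take $U$ uniform on $[1-v,1]$. Then
\[
a-\Psi(a)=\frac{((a-1+v)^+)^2}{2v}+\E\int_\zeta^{\zeta+a}\Prob(U>u)\,{\rm d}u.
\]
The integral is at most $a(1-\zeta)/v$, and also at most $1-\zeta$. For $a\le1-v$ this gives $a-\Psi(a)\le a\delta/v=av/2$. For $a\ge1-v$ it gives
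\[
a-\Psi(a)\le\frac{(a-1+v)^2}{2v}+\delta\le a\Big(\frac v2+\delta\Big).
\]
The last inequality is an equality at $a=1$, reduces to $v^2\le1-v$ at $a=1-v$, and holds in between by convexity. So we may take $g=1-\delta-\sqrt{\delta/2}$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{pro:sharp}}
\begin{IEEEproof}
(i) Let $\ell\ge2$ and $T=\ell^2$. Let $J_t$ be the stationary Markov chain on $\{0,\dots,\ell-1\}$ that moves from $j>0$ to $j-1$. From $0$ it jumps to $\ell-1$ with probability $1/(T+1)$, and otherwise stays at $0$. Each positive state has stationary probability $1/(T+\ell)$.

Put $D(t)=1+J_t-J_{t-1}$. This demand equals one, except for occasional lumps of size $\ell$ that are followed by $\ell-1$ empty slots. We have $\mu=1$, $B=T$ and $X_T=J_T-J_0$, so
\[
\delta\le\frac{\E J_T}{T}\le\frac{\ell^2}{2T^2}.
\]
Let the price be $1$ before slot $T$, $T+1$ in slot $T$, and zero afterwards. Then $S(B,\mu)=2T$. A schedule that leaves $b=T-H(T-1)$ in the battery saves at most
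\[
T-b+(T+1)\min\{b,D(T)\}.
\]
Condition on the past, including $J_{T-1}$. If $J_{T-1}>0$, this quantity is at most $T$. If $J_{T-1}=0$, its mean is $T-b+T\min\{b,1\}+\min\{b,\ell\}\le2T$. Therefore
\[
L\ge\frac{\Prob(J_{T-1}>0)}2=\frac{\ell-1}{2(T+\ell)}\ge\frac{\ell-1}{\ell+1}\sqrt{\frac\delta2}.
\]
Theorem~\ref{thm:main} shows that $\delta>0$ and gives the matching upper bound as $\ell\to\infty$.

(ii) Let the $D(t)$ be i.i.d., equal to $B$ with probability $1/T$ and zero otherwise. Then $\delta=(1-1/T)^T$. Let the price be $1$ before slot $T$, $T$ in slot $T$, and zero afterwards. Then $S(B,\mu)=(2-1/T)B$, while any schedule saves at most $\E[H(T-1)+(B-H(T-1))]=B$. So $(1-\delta)/(1-L)\ge(2-1/T)(1-\delta)$, which tends to $2(1-1/e)$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{pro:periodic}}
\begin{IEEEproof}
For the lower bound, let the price be one in the $T$ slots ending at $t$ and zero elsewhere. Then $S(B,\mu)=B$ and $S(B,D)\le\E\min\{B,W(t)\}=B-\E(W(t)-B)^+$.

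For the upper bound, fix $v>0$ and $\theta=1/(1+v/2)$. Define a concave function $\Phi$ by $\Phi(0)=0$ and
\[
\Phi'(x)=\theta\Big(1-\frac{(x-B)^+}{vB}\Big)^+.
\]
Then $\Phi\le B$ and $0\le\Phi'\le1$, so $H^d(t)=\Phi(\sum_{s=\max\{1,d-T\}}^tD(s))$ is a nested family. For $\max\{1,d-T\}\le t<d$ the sum is at most $W(t)$. Hence
\[
\E\Delta H^d(t)\ge\E[D(t)\Phi'(W(t))]\ge\theta(1-\hat\delta/v)\mu(t).
\]
Corollary~\ref{cor:suffix} gives $L\le v/2+\hat\delta/v$, and we optimize over $v$. If $D\le\beta\mu$, then $\hat\delta\le\beta\delta$, using $W(t)\le W(T)$ for $t<T$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\begin{IEEEproof}
For a window $u$, put $\Pi_t(y)=\E(Z_t-y)^+$ and $e_t=\mu(t)-gu_t$. Then $e_t=\E(Z_{t-1}+D(t)-c_t)^+$. Considering $y\le c_t$ and $y>c_t$ separately, and using independence, we find
\begin{equation}\label{eqn:stoploss}
\Pi_t(y)=\big(\E\Pi_{t-1}(y-D(t))-e_t\big)^+.
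\end{equation}
By its minimality, $c_t$ is the least $y\ge0$ with $\Pi_t(y)=0$. By induction, $\Pi_t$ is nondecreasing in every coordinate of $u$. The same then holds for $c_t$, and for $Z_t$ on every sample path.

\emph{Sufficiency.} Let $g$ be sustainable and $h$ a schedule for $\mu$. Let $u^t$ be the window of length $t$ with sum $h(t)$, which exists because $h(t)\le\sum_{s\le t}\mu(s)$. Set $H(t)=Z_t(u^t)\in[0,B]$. The first $t-1$ entries of $u^t$ form a window with sum $(h(t)-\mu(t))^+\le h(t-1)$, so they are bounded by the entries of $u^{t-1}$. Therefore
\[
H(t)\le Z_{t-1}(u^t)+D(t)\le H(t-1)+D(t),
\]
and $H$ is a schedule. Since $\E[H(t)\mid\F_\infty]=gh(t)$, we have $R(H)=gR(h)$. Thus $1-L\ge g$.

\emph{Necessity.} Let $g$ be the infimum of $S(B,D)/S(B,\mu)$ over sawtooth tariffs, so that $1-L\le g\le1$. It remains to show that $g$ is sustainable. Fix a window $u$ of length $N$. For a schedule $H$ and $1\le k\le N$, put
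\[
z_k(H)=\sum_{t=k}^N\big(\E\Delta H(t)-gu_t\big).
\]
Given $\lambda\in\mathbb R_+^N$, consider the sawtooth tariff with $P(t)=\sum_{k\le t}\lambda_k$ for $t\le N$. Discharging $u_t$ in slot $t$ shows that $S(B,\mu)\ge\sum_tP(t)u_t$. Hence $\sup_H\sum_k\lambda_kz_k(H)\ge0$. The vectors $z(H)$ form a convex set. By the separating hyperplane theorem, for each $\epsilon>0$ there is a schedule with $z_k(H)\ge-\epsilon$ for all $k$.

For this schedule let $\tilde\Pi_t(y)=\E(H(t)-y)^+$. The variable $H(t-1)+D(t)-H(t)$ is nonnegative, with mean $\tilde e_t=\mu(t)-\E\Delta H(t)$. Since $H(t-1)$ is independent of $D(t)$,
\[
\tilde\Pi_t(y)\ge\big(\E\tilde\Pi_{t-1}(y-D(t))-\tilde e_t\big)^+.
\]
Let $b_0=0$ and $b_t=(b_{t-1}+\tilde e_t-e_t)^+$. Comparing with~\eqref{eqn:stoploss}, induction gives $\tilde\Pi_t\ge\Pi_t-b_t$. Now $b_N=\max_k(-z_k(H))^+\le\epsilon$ and $\tilde\Pi_N(B)=0$. So $\Pi_N(B)\le\epsilon$ for every $\epsilon>0$, which means that $c_N\le B$.
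\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:iid}}
\begin{IEEEproof}
After adding or removing leading zeros, every window is bounded by the window $(\mu,\dots,\mu)$ of length $T$. So $g$ is sustainable exactly when $c_T\le B$ for this window. Put $e=(1-g)\mu$ and $\psi_j(z)=\Pi_j(z+jg\mu)$. By~\eqref{eqn:stoploss},
\[
\psi_j(z)=\big(\E\psi_{j-1}(z+g\mu-D(1))-e\big)^+.
\]
This map is monotone and does not depend on $j$, and $\psi_1\ge\psi_0$ by Jensen's inequality. So $\psi_j$ is nondecreasing in $j$. Hence so are $c_j-jg\mu$ and $\Var Z_j=2\int(\psi_j-\psi_0)$.

The overflow $O=Z_{T-1}+D(T)-Z_T$ has mean $e$, and is positive only when $Z_T=c_T$. Its covariance with $Z_T$ is thus $e(c_T-gB)$, and
\begin{align*}
\Var Z_{T-1}+\sigma^2&=\Var(Z_T+O)\\
&\ge\Var Z_T+2e(c_T-gB).
\end{align*}
For $g<1$ it follows that $c_T\le gB+\sigma^2/(2(1-g)\mu)$. The right-hand side equals $B$ when $1-g=\sigma/(\mu\sqrt{2T})$. This proves the bound for $\eta=1$, the cases $\sigma=0$ and $\sigma\ge\mu\sqrt{2T}$ being trivial.

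Now let $\eta<1$. The necessity argument of Theorem~\ref{thm:exact} still applies, because $r(x)\le x$ and the schedule that discharges $u$ never charges.

For sufficiency, let $g$ be sustainable and $h$ a schedule for $\mu$. Let $j(t)=\lfloor h(t)/\mu+V\rfloor$, with $V$ uniform on $[0,1)$ and independent of everything else. Then $\mu j$ is a schedule for $\mu$. Its increments have the same weak sign and conditional mean as those of $h$, so it has the same savings.

The user keeps a stack $Z_0,\dots,Z_{j(t)}$ with $Z_0=0$, and sets $H(t)$ equal to the top entry. When $j(t)=j(t-1)+1$, it pushes $\min\{H(t-1)+D(t),c_{j(t)}\}$. When $j$ decreases, it removes entries. The caps are nondecreasing, so the stack is nondecreasing, and $\Delta H$ has the weak sign of $\Delta j$. Given $\F_\infty$ and $V$, the entries are built from distinct i.i.d.\ demands, so $H(t)$ has mean $g\mu j(t)$. Thus $H$ is a schedule with $R(H)=gR(h)$.
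\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:general}}
\begin{IEEEproof}
We may assume $\kappa>0$. Put
\[
\theta=1-\sqrt{\frac\kappa{1+\kappa}},\quad v=(1-\theta)B,\quad g=1-\frac{\theta\kappa}{1-\theta}.
\]
A direct calculation gives $g\theta=(\sqrt{1+\kappa}-\sqrt\kappa)^2$. Let $h$ be $\theta$ times a schedule for $\mu$. It suffices to construct a schedule for $D$ that saves at least $gR(h)$. Write
\[
h(t)=(1-\rho_t)h(t-1)+x_t\mu(t),
\]
where $x_t\in[0,\theta]$ and $\rho_t\in[0,1]$ are $\F_t$-measurable and $x_t\rho_t=0$. We split the battery into a part of size $\theta B$ that follows $h$ and a buffer of size $v$. Until the last paragraph, all laws are conditional on $\F_\infty$.

The buffer uses the Metropolis rule~\cite{MRRTT53}. Let $Q(0)$ be uniform on $[0,v]$. In slot $t$ the user samples an independent copy $D'(t)$ of $D(t)$, whose law is known from $\F_t$, and puts $\xi=x_t(D(t)-D'(t))$. If $Q(t-1)+\xi\in[0,v]$, let
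\[
Q(t)=Q(t-1)+\xi,\qquad G(t)=x_tD'(t).
\]
Otherwise let $Q(t)=Q(t-1)$ and $G(t)=x_t\min\{D(t),D'(t)\}$. In both cases
\begin{equation}\label{eqn:buffer}
\begin{gathered}
0\le G(t)\le x_tD'(t),\\
0\le\Delta Q(t)+G(t)\le x_tD(t).
\end{gathered}
\end{equation}
Since $\xi$ is symmetric and independent of $Q(t-1)$, the variable $Q(t)$ is again uniform. The difference $x_tD'(t)-G(t)$ equals $-\xi$ if $Q(t-1)<-\xi$, and zero otherwise. Its mean is therefore at most
\[
\frac{\E\xi^2}{2v}=\frac{x_t^2\Var D(t)}{v}\le(1-g)x_t\mu(t).
\]
So $\E G(t)\ge gx_t\mu(t)$. We make this an equality by skipping the step with a suitable $\F_t$-measurable probability, in which case $G(t)=\Delta Q(t)=0$. This preserves~\eqref{eqn:buffer} and the uniform law.

Let $\bar Q$ and $\bar G$ be the averages of $Q$ and $G$ over $Q(0)$, the copies $D'$ and the skips, with the true demands held fixed. They are adapted, and $0\le\bar G(t)\le x_t\mu(t)$. Define $K(0)=0$ and
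\[
K(t)=(1-\rho_t)K(t-1)+\bar G(t).
\]
By induction, $0\le K(t)\le h(t)$ and $\E K(t)=gh(t)$. So $\hat H=K+\bar Q$ lies in $[0,B]$, and $\E\Delta\hat H(t)=g\Delta h(t)$. If $x_t>0$, then $0\le\Delta\hat H(t)\le D(t)$ by~\eqref{eqn:buffer}. If $x_t=0$, then $\Delta\hat H(t)=-\rho_tK(t-1)\in[-A,0]$.

The increments of $\hat H$ have the weak sign of those of $h$, so $R(\hat H)=gR(h)$. It remains to correct the initial value $\hat H(0)=v/2$. Let $H(0)=0$ and $H(t)=(H(t-1)+\Delta\hat H(t))^+$. Then $H\le\hat H$, and $H$ has the same discharges as $\hat H$ and no larger charges. So it is a schedule with $R(H)\ge gR(h)$. The claim about $\Spool$ follows from Lemma~\ref{lem:pool} and the positive homogeneity of $S$.
\end{IEEEproof}

\subsection{Details of Example~\ref{exa:loss}}

Let $\epsilon=1/\eta-1$. The price consists of $m$ cycles and is zero afterwards. A cycle starts with one slot of price $\eta$, in which charging costs one per unit. It continues with $n^2$ slots, whose price is $1+\epsilon$ when user~1 has demand and $1$ otherwise. With $N$ the last slot of the last cycle, any schedule saves
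\[
H(N)+\sum_{t\le N}\big(P(t)r(\Delta H(t))-\Delta H(t)\big).
\]
For a user $i\ne1$ all terms of the sum are nonpositive. For user~1 the term is nonpositive in the first slot of a cycle, and at most $\epsilon\Delta H(t)$ in the others. Each cycle thus contributes at most $\epsilon n$, and $\Ssep\le n^2+m\epsilon n$.

The pool can fill its capacity $n^2$ at the start of each cycle and spend all of it on user~1. Hence $\Spool\ge m\epsilon n^2$, and the claim follows by letting $m\to\infty$.

\begin{thebibliography}{16}

\bibitem{VHMS13}
P.~M. van de Ven, N.~Hegde, L.~Massouli\'e, and T.~Salonidis, ``Optimal control of end-user energy storage,'' \emph{IEEE Trans. Smart Grid}, vol.~4, no.~2, pp. 789--797, 2013. arXiv:1203.1891.

\bibitem{Eppen79}
G.~D. Eppen, ``Effects of centralization on expected costs in a multi-location newsboy problem,'' \emph{Management Science}, vol.~25, no.~5, 1979.

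\bibitem{KWPV16}
D.~Kalathil, C.~Wu, K.~Poolla, and P.~Varaiya, ``The sharing economy for the smart grid,'' arXiv:1608.06990, 2016.

\bibitem{CBPKV17}
P.~Chakraborty, E.~Baeyens, K.~Poolla, P.~P. Khargonekar, and P.~Varaiya, ``Sharing storage in a smart grid: A coalitional game approach,'' arXiv:1712.02909, 2017.

\bibitem{DNK19}
V.~Deulkar, J.~Nair, and A.~A. Kulkarni, ``Statistical economies of scale in battery sharing,'' arXiv:1912.00462, 2019.

\bibitem{AZ26}
J.~Anunrojwong and B.~Zhang, ``Residential battery pooling under backup commitments,'' arXiv:2605.17723, 2026.

\bibitem{Golabi85}
K.~Golabi, ``Optimal inventory policies when ordering prices are random,'' \emph{Operations Research}, vol.~33, no.~3, 1985.

\bibitem{MT08}
A.~Muharremoglu and J.~N. Tsitsiklis, ``A single-unit decomposition approach to multiechelon inventory systems,'' \emph{Operations Research}, vol.~56, no.~5, 2008.

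\bibitem{BM11}
P.~Berling and V.~Mart\'{\i}nez-de-Alb\'eniz, ``Optimal inventory policies when purchase price and demand are stochastic,'' \emph{Operations Research}, vol.~59, no.~1, 2011.

\bibitem{Alaei14}
S.~Alaei, ``Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers,'' \emph{SIAM J. Computing}, vol.~43, no.~2, 2014.

\bibitem{WTB18}
X.~Wang, V.-A. Truong, and D.~Bank, ``Online advance admission scheduling for services with customer preferences,'' preprint, 2018.

\bibitem{JMZ22}
J.~Jiang, W.~Ma, and J.~Zhang, ``Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack,'' in \emph{Proc. SODA}, 2022. arXiv:2107.02058.

\bibitem{LR10}
R.~Levi and A.~Radovanovi\'c, ``Provably near-optimal LP-based policies for revenue management in systems with reusable resources,'' \emph{Operations Research}, vol.~58, no.~2, 2010.

\bibitem{ANN26}
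M.~R. Aminian, R.~Niazadeh, and P.~Nuti, ``Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation,'' arXiv:2603.21532, 2026.

\bibitem{Loynes62}
R.~M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~58, no.~3, 1962.

\bibitem{MRRTT53}
N.~Metropolis, A.~W. Rosenbluth, M.~N. Rosenbluth, A.~H. Teller, and E.~Teller, ``Equation of state calculations by fast computing machines,'' \emph{J. Chemical Physics}, vol.~21, no.~6, 1953.

\end{thebibliography}

\end{document}
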